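\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lift}{\mathcal{T}_S}

\title{A Short Proof of the Embedding Principle in Depth\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the embedding principle in depth of Bai, Luo, Xu and Zhang, which says that every critical point of a neural network (NN) reappears, with the same training outputs, in every deeper NN. We keep the full generality of the theorem, including critical points at kinks of the activation or the loss. Our tool is a test for criticality: once the activations and the loss are frozen at their tangent maps, a parameter is critical exactly when no change of a single layer alters the risk. Splitting an affine layer in two does not affect a passed test, since changing either factor changes just the one product. The proof is purely algebraic, has no case distinctions, and computes no gradient of the deeper network.
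\end{abstract}

\noindent\textbf{AMS subject classifications:} 68T07\\
\textbf{Key words:} Loss landscape, critical point, embedding principle, back propagation.

\section{Introduction}
The training of a deep neural network is shaped by the critical points of its loss landscape, which are hard to describe directly. Embedding principles give access to many of them by relating networks of different sizes. After such a principle had been found for width~\cite{fukumizu,width,hierarchy}, Bai, Luo, Xu and Zhang~\cite{bai} proved one for depth. Informally, it reads:

\medskip
\emph{\textbf{Embedding Principle in Depth}: whatever outputs a network produces on the training set at a critical point, every deeper network also produces at a critical point.}
\medskip

\noindent Their proof inserts a layer that acts affinely on the data, follows the forward and backward passes through the enlarged network, and checks the gradient block by block. We ask whether this computation can be avoided.

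It is tempting to write the deep risk as the shallow risk composed with a map that merges two layers, and to invoke the chain rule. The following observation shows why this does not prove the theorem. Take the ReLU network $x\mapsto a\sigma(wx+b)+c$, the samples $(1,1)$ and $(-1,-1)$, and the loss $\frac12(f-y)^2$. As in~\cite{bai}, gradients are computed by back propagation with an assigned subgradient $\sigma'(0)=\kappa$. At $(w,b,a,c)=(0,0,1,0)$ the gradient is $(-\kappa,0,0,0)$, so this point is critical for the usual choice $\kappa=0$ and for no other. The risk, however, does not depend on $\kappa$. It even satisfies
\[
R_S(w,0,1,0)=\tfrac14\bigl(1+(1-w)^2\bigr)\qquad\text{for all }w\in\R,
\]
which has slope $-\frac12$ at $w=0$. Criticality is thus not determined by the function $R_S$, and an identity between two risk functions is not enough to transfer it.

The key to our proof is to work with a \emph{frozen risk} instead, in which each evaluation of the activation or the loss is replaced by its assigned tangent map. A parameter is critical if and only if changing any one layer leaves the frozen risk unchanged. When an affine layer is inserted, changing one layer of the deeper network amounts to changing one layer of the shallower network, and the principle follows.

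Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} compares the argument with the original one, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the complete proofs, which use no result from the literature.

\section{Related works}\label{sec:related}
Critical points inherited from narrower networks were studied by Fukumizu and Amari~\cite{fukumizu}, and for general deep networks in~\cite{width,hierarchy}. Sample-independent liftings in width are considered in~\cite{sample}. The principle in depth and the lifting operator are due to Bai et al.~\cite{bai}, whose proof is the only complete one that we know. The closest precedent for our argument is also in their paper: to compare Hessians, they use a local operator that merges the inserted layer with the next one (proof of Prop.~A.5 in~\cite{bai}). That operator yields a quick proof when the risk is differentiable, as we recall in Section~\ref{sec:ordinary}.

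Deepening a network without changing its outputs is a standard operation~\cite{net2net,morphism}. Shrinking the data into an interval on which the activation can reproduce affine maps is the device of~\cite{bai}, and it also appears in~\cite{lopez}. Our existence lemma is that construction written as one formula.

Back propagation through nonsmooth functions is known to depend on the program and not only on the function computed~\cite{kakade,bolte}; our opening example is an instance. Laurent and von Brecht~\cite{laurent} observed that the hinge risk of a ReLU network is a sum of multilinear forms once the activation pattern is fixed. Lanzillotta and Hofmann~\cite[App.~A.2]{frozen} study parameter edits through a ``frozen model'' in which each activation is replaced by its affine linearization. We apply the same device, to the loss as well, and claim no novelty for it. Our contribution is to restate criticality as a one-layer test and to read off the embedding principle from that test.

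\section{Preliminaries}\label{sec:pre}
\paragraph{Deep neural networks.} Write $[L]=\{1,\dots,L\}$. A parameter of the fully-connected network $\NN(\{m_l\}_{l=0}^L)$ is a tuple $\theta=(A_1,\dots,A_L)$ of affine maps
\[
A_l:\R^{m_{l-1}}\to\R^{m_l},\qquad A_l(h)=W^{[l]}h+b^{[l]},
\]
which we call its layers. The activation $\sigma:\R\to\R$ acts on vectors coordinatewise, and juxtaposition of maps means composition. The network function is $f_\theta=A_L\sigma A_{L-1}\cdots\sigma A_1$.

\begin{definition}[\textbf{deeper/shallower}~\cite{bai}]\label{def:deeper}
$\NN'$ is \emph{one-layer deeper} than $\NN(\{m_l\}_{l=0}^L)$ if its widths are $m_0,\dots,m_q,k,m_{q+1},\dots,m_L$ for some $0\le q<L$ and some $k\ge\min\{m_q,m_{q+1}\}$. If $\NN'$ is reached from $\NN$ by finitely many such insertions, we call $\NN'$ \emph{deeper} and $\NN$ \emph{shallower}.
\end{definition}

\paragraph{Loss function.} For data $S=\{(x_i,y_i)\}_{i=1}^n$ and a loss $\ell$, the empirical risk is $R_S(\theta)=\frac1n\sum_{i=1}^n\ell(f_\theta(x_i),y_i)$. The pre-activations and features of sample $i$ are
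\[
h_i^{[0]}=x_i,\qquad u_i^{[l]}=A_l\bigl(h_i^{[l-1]}\bigr)\quad(l\in[L]),\qquad h_i^{[l]}=\sigma\bigl(u_i^{[l]}\bigr)\quad(l\in[L-1]),
\]
so that $f_\theta(x_i)=u_i^{[L]}$.

\paragraph{Back propagation.} Let $\sigma'$ be the derivative of $\sigma$, and let $\nabla\ell$ be the gradient of $\ell$ in its first argument. Where a derivative does not exist, these symbols denote a fixed assigned subgradient. Put $D_i^{[l]}=\operatorname{diag}\sigma'(u_i^{[l]})$. The errors are
\begin{equation}\label{eq:errors}
\delta_i^{[L]}=\nabla\ell\bigl(u_i^{[L]},y_i\bigr),\qquad
\delta_i^{[l]}=D_i^{[l]}\bigl(W^{[l+1]}\bigr)^{\top}\delta_i^{[l+1]}\quad(l\in[L-1]),
\end{equation}
and the gradient $\nabla R_S(\theta)$ has the blocks
\begin{equation}\label{eq:grad}
\nabla_{W^{[l]}}R_S=\frac1n\sum_{i=1}^n\delta_i^{[l]}\bigl(h_i^{[l-1]}\bigr)^{\top},\qquad
\nabla_{b^{[l]}}R_S=\frac1n\sum_{i=1}^n\delta_i^{[l]}\qquad(l\in[L]).
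\end{equation}
We call $\theta$ \emph{critical} if $\nabla R_S(\theta)=0$. This is the definition of~\cite{bai}, where $\delta^{[l]}$ is written $z^{[l]}\circ g^{[l]}$.

\section{Theory of Embedding Principle in Depth}\label{sec:theory}
We work under the hypotheses of~\cite{bai} throughout.

\begin{assumption}
(i) The networks are fully connected, with $L\ge1$ layers, and $S$ is any nonempty finite data set.

(ii) The activation $\sigma$ has an \emph{affine subdomain}, that is, a nonempty open interval on which it is affine with nonzero slope.

(iii) One subgradient is assigned to each point where $\sigma$ or $\ell$ is not differentiable.
\end{assumption}

\subsection{Lifting operator}
We first recall the lifting operator of~\cite{bai}, in the language of affine maps.

\begin{definition}[\textbf{one-layer lifting}]\label{def:lift}
Let $\NN'$ be one-layer deeper than $\NN$, with $q$ and $k$ as in Def.~\ref{def:deeper}. For a parameter $\theta=(A_1,\dots,A_L)$ of $\NN$, the set $\lift(\theta)$ consists of the parameters
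\[
\theta'=(A_1,\dots,A_q,\,B,\,C,\,A_{q+2},\dots,A_L)
\]
of $\NN'$ for which there is a product $U\subseteq\R^k$ of affine subdomains such that
\begin{equation}\label{eq:lift}
B\bigl(h_i^{[q]}\bigr)\in U\quad\text{for all }i\in[n],\qquad\text{and}\qquad CsB=A_{q+1}.
\end{equation}
Here $s:\R^k\to\R^k$ is the affine map that agrees with $\sigma$ on $U$.
\end{definition}

Such a parameter is obtained by factoring $W^{[q+1]}$ through $\R^k$ and shrinking the first factor.

\begin{lemma}[\textbf{existence of one-layer lifting}]\label{lem:exist}
\textup{(see Appendix~\ref{app}: Lem.~\ref{app:exist} for proof)}
The set $\lift(\theta)$ is nonempty for every parameter $\theta$ of $\NN$.
\end{lemma}

\subsection{Embedding Principle in Depth}
To see that lifting preserves criticality, we make everything between the layers affine.

\begin{definition}[\textbf{frozen risk}]\label{def:frozen}
The \emph{tangent maps} of a parameter $\theta$ are the affine maps
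\begin{align*}
\tau_i^{[l]}(u)&=\sigma\bigl(u_i^{[l]}\bigr)+D_i^{[l]}\bigl(u-u_i^{[l]}\bigr)\qquad(l\in[L-1]),\\
\tau_i^{[L]}(u)&=\ell\bigl(u_i^{[L]},y_i\bigr)+\nabla\ell\bigl(u_i^{[L]},y_i\bigr)^{\top}\bigl(u-u_i^{[L]}\bigr).
\end{align*}
The \emph{risk frozen at $\theta$} is the following function of a second parameter $\eta=(X_1,\dots,X_L)$ of the same network:
\[
\Phi_\theta(\eta)=\frac1n\sum_{i=1}^n\tau_i^{[L]}X_L\cdots\tau_i^{[2]}X_2\,\tau_i^{[1]}X_1(x_i).
\]
\end{definition}

The frozen risk is affine in each layer separately, which turns criticality into a statement without derivatives.

\begin{lemma}[\textbf{one-layer test}]\label{lem:test}
\textup{(see Appendix~\ref{app}: Lem.~\ref{app:test} for proof)}
A parameter $\theta$ is critical if and only if $\Phi_\theta(\eta)=\Phi_\theta(\theta)$ for every $\eta$ that differs from $\theta$ in at most one layer.
\end{lemma}

The tangent map of the inserted layer is $s$ for every sample, so that layer can be merged with the next one inside the frozen risk. This gives the next result.

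\begin{proposition}[\textbf{output and criticality preserving}]\label{prop:preserve}
\textup{(see Appendix~\ref{app}: Prop.~\ref{app:preserve} for proof)}
Let $\theta'\in\lift(\theta)$. Then $f_{\theta'}(x_i)=f_\theta(x_i)$ for all $i\in[n]$. If $\theta$ is critical, then so is $\theta'$.
\end{proposition}

Inserting layers one at a time, we arrive at the main theorem of~\cite{bai}.

\begin{theorem}[\textbf{embedding principle in depth}]\label{thm:main}
\textup{(see Appendix~\ref{app}: Thm.~\ref{app:main} for proof)}
Let $S$ be given, let $\NN'$ be deeper than $\NN$, and let $\theta_c$ be a parameter of $\NN$ with $\nabla R_S(\theta_c)=0$. Then $\NN'$ has a parameter $\theta_c'$ such that
\begin{itemize}
\item[(i)] $f_{\theta_c'}(x_i)=f_{\theta_c}(x_i)$ for all $i\in[n]$;
\item[(ii)] $\nabla R_S(\theta_c')=0$.
\end{itemize}
\end{theorem}

\begin{remark}
As in~\cite{bai}, Prop.~\ref{prop:preserve} covers every lifted point, not only the one that we construct. The width condition enters only through $k\ge\operatorname{rank}W^{[q+1]}$. Since $CsB=A_{q+1}$ forces this inequality, it is necessary and sufficient for $\lift(\theta)$ to be nonempty.
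\end{remark}

\section{Discussion}\label{sec:discussion}
\subsection{Differences from the original proof}
Both proofs use the same lifting operator. They differ as follows.

(i) \textbf{The construction.} In~\cite{bai}, existence is shown in four cases, according to which neighbouring layer is narrower and whether the range of the data is a single point. Here one formula serves all of them.

(ii) \textbf{The backward pass.} In~\cite{bai}, the feature vectors, feature gradients and error vectors of the deeper network are expressed through those of the shallower one. Here only the forward passes are compared. The recursion~\eqref{eq:errors} is used once, in Lem.~\ref{lem:test}, which concerns a single network.

(iii) \textbf{The verification of criticality.} In~\cite{bai}, six gradient computations treat the weights and biases of the inserted layer and its two neighbours, and the remaining layers are treated separately. Here all layers are handled together, by the fact that a composition of affine maps is affine.

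\subsection{Ordinary derivatives}\label{sec:ordinary}
Suppose that $\sigma$ is continuous, and that one prefers to call $\theta$ critical when $R_S$ is differentiable at $\theta$ with derivative zero. The same lifted points then work, by the merge operator of~\cite{bai}. Indeed, let $\theta'\in\lift(\theta)$, and let $P$ be the polynomial map that replaces the two layers $Y,Z$ in the positions of $B,C$ by the single layer $ZsY$. The first condition in~\eqref{eq:lift} is open in the parameters, so the risk of $\NN'$ equals $R_S\circ P$ near $\theta'$. As $P(\theta')=\theta$, the chain rule finishes the argument.

This shortcut does not reach critical points such as the one in the introduction. Our identity~\eqref{eq:merge} below is its algebraic counterpart. It holds on the whole parameter space, so it needs no neighbourhood, no continuity and no chain rule, and it is valid for every assignment of subgradients.

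\section{Conclusion}\label{sec:conclusion}
We have proved the embedding principle in depth under its original hypotheses from two elementary facts. An affine layer factors through any sufficiently wide layer that operates in an affine subdomain, and a parameter is critical exactly when no single layer can change its frozen risk. Smooth and nonsmooth critical points are covered by the same few lines.

\appendix
\section{Proofs}\label{app}
We restate and prove the results of Section~\ref{sec:theory} in order.

\subsection{Existence of one-layer lifting}
\begin{lemma}[\textbf{existence of one-layer lifting}]\label{app:exist}
The set $\lift(\theta)$ is nonempty for every parameter $\theta$ of $\NN$.
\end{lemma}
\begin{proof}
Since $\operatorname{rank}W^{[q+1]}\le\min\{m_q,m_{q+1}\}\le k$, we can write $W^{[q+1]}=W_2W_1$ with $W_1\in\R^{k\times m_q}$ and $W_2\in\R^{m_{q+1}\times k}$. Take an affine subdomain $I$, with slope $\lambda\ne0$, and a point $t\in I$. Let $U=I^k$, let $\one\in\R^k$ be the all-ones vector, and set
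\[
B(h)=t\one+\varepsilon W_1h,\qquad C(u)=\frac{1}{\lambda\varepsilon}\,W_2\bigl(u-\sigma(t)\one\bigr)+b^{[q+1]}.
\]
For small $\varepsilon>0$, the finitely many points $B(h_i^{[q]})$ lie in $U$. Moreover $sB(h)=\sigma(t)\one+\lambda\varepsilon W_1h$, so $CsB=A_{q+1}$.
\end{proof}

\subsection{Output preserving and criticality preserving}
\begin{lemma}[\textbf{one-layer test}]\label{app:test}
A parameter $\theta$ is critical if and only if $\Phi_\theta(\eta)=\Phi_\theta(\theta)$ for every $\eta$ that differs from $\theta$ in at most one layer.
\end{lemma}
\begin{proof}
Since $\tau_i^{[j]}(u_i^{[j]})=h_i^{[j]}$ for $j<L$, the composition defining $\Phi_\theta(\theta)$ passes through the same pre-activations and features as the network. Let $\eta$ be $\theta$ with $(W^{[l]},b^{[l]})$ increased by $(M,v)$. This adds $Mh_i^{[l-1]}+v$ to $u_i^{[l]}$. The rest of the composition is the affine function $\tau_i^{[L]}A_L\cdots A_{l+1}\tau_i^{[l]}$, whose linear part is
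\[
\bigl(\delta_i^{[L]}\bigr)^{\top}W^{[L]}D_i^{[L-1]}\cdots W^{[l+1]}D_i^{[l]}=\bigl(\delta_i^{[l]}\bigr)^{\top}
\]
by~\eqref{eq:errors}; for $l=L$ the matrix product is empty. Hence, by~\eqref{eq:grad} and with entrywise inner products,
\[
\Phi_\theta(\eta)-\Phi_\theta(\theta)=\frac1n\sum_{i=1}^n\bigl(\delta_i^{[l]}\bigr)^{\top}\bigl(Mh_i^{[l-1]}+v\bigr)
=\langle\nabla_{W^{[l]}}R_S,M\rangle+\langle\nabla_{b^{[l]}}R_S,v\rangle .
\]
This vanishes for all $l$, $M$ and $v$ exactly when $\nabla R_S(\theta)=0$.
\end{proof}

\begin{proposition}[\textbf{output and criticality preserving}]\label{app:preserve}
Let $\theta'\in\lift(\theta)$. Then $f_{\theta'}(x_i)=f_\theta(x_i)$ for all $i\in[n]$. If $\theta$ is critical, then so is $\theta'$.
\end{proposition}
\begin{proof}
By~\eqref{eq:lift}, $C\sigma B(h_i^{[q]})=CsB(h_i^{[q]})=u_i^{[q+1]}$. So $\theta'$ and $\theta$ have the same pre-activations in all the original layers, hence the same outputs and the same tangent maps there. In the inserted layer every tangent map is $s$, because $\sigma=s$ on the open set $U$. Therefore, for all parameters of $\NN'$,
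\begin{equation}\label{eq:merge}
\Phi_{\theta'}(X_1,\dots,X_q,\,Y,\,Z,\,X_{q+2},\dots,X_L)=\Phi_\theta(X_1,\dots,X_q,\,ZsY,\,X_{q+2},\dots,X_L).
\end{equation}
When the argument on the left is $\theta'$, the one on the right is $\theta$. Changing one layer on the left changes at most one layer on the right. So if $\theta$ passes the test of Lem.~\ref{app:test}, then $\theta'$ does too.
\end{proof}

\subsection{Embedding Principle in Depth}
\begin{theorem}[\textbf{embedding principle in depth}]\label{app:main}
If $\NN'$ is deeper than $\NN$ and $\theta_c$ is a critical parameter of $\NN$, then $\NN'$ has a critical parameter $\theta_c'$ with $f_{\theta_c'}(x_i)=f_{\theta_c}(x_i)$ for all $i\in[n]$.
\end{theorem}
\begin{proof}
By Def.~\ref{def:deeper}, $\NN'$ arises from $\NN$ by finitely many insertions. At each one, Lem.~\ref{app:exist} provides a lifted point, which by Prop.~\ref{app:preserve} is critical and has the same training outputs.
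\end{proof}

\end{document}
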